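# Trust Region-Guided Clipping Is Exponentially Suboptimal for Single-Sample Isotropic Gaussian Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Trust Region-Guided PPO (TRGPPO) replaces the constant clipping range of proximal policy optimization (PPO) with the widest range that a KL trust region allows. Its exploration guarantee concerns discrete actions, while its main benchmarks use Gaussian policies. We show that the guarantee does not extend to Gaussian policies. We use the idealized update from the analysis of TRGPPO, with one sample per step and the clipped objective maximized exactly at minimum KL divergence. Advantages are exact, and policies are isotropic Gaussians in dimension $D$.

On every non-constant concave reward, TRGPPO needs $\Omega(R^2)$ steps to move its mean by $R\gg\sqrt D$ initial standard deviations in a given direction. This holds for every adaptive schedule of radii bounded by a small constant times $D$. With a fixed radius, the probability of ever moving that far decays as $R^{-\Omega(D)}$. On a linear reward with the default hyperparameter, the expected total gain of PPO approaches about 92 times that of TRGPPO as $D\to\infty$.

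We then give a rule with narrower ranges that needs only $O(D\delta^{-1/2}\log R)$ expected steps on a spherical quadratic reward, for any radius $\delta$ below an absolute constant. No clipping rule within the same trust region improves on this by more than a constant factor.

## 1 Introduction

Policy optimization methods keep learning stable by limiting each change of the policy. TRPO [2] limits a KL divergence, and PPO [3] clips a probability ratio. Wang, He, Tan and Gan [1] joined the two in TRGPPO, which clips each ratio at the extreme values it can take within the trust region. For discrete actions they give two guarantees. TRGPPO explores at least as well as PPO in a bandit model, under a condition on the radius (their Theorem 3). It also has a better one-step performance bound (their Theorem 4).

Much of their motivation comes from high-dimensional action spaces, where the initial policy may be far from the optimum. For Gaussian policies, their evidence is experimental. This leaves two questions. Can the exploration guarantee be extended to Gaussian policies? Is the widest range the best use of a trust region?

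We answer both negatively, for isotropic Gaussian policies with exact single-sample updates. At a typical action, a step to the boundary of the trust region shrinks the variance whether the advantage is positive or negative. A concave reward cannot restore this variance on average. The mean then travels only $O(\sqrt{T+D})$ initial standard deviations in a given direction in $T$ steps, however the radius is tuned below a small multiple of $D$ (Theorem 1). In high dimension, the constant range of PPO cancels most of the loss, so PPO travels farther on a linear reward (Theorem 2).

The trust region itself permits much faster exploration. We narrow one side of each TRGPPO range, choosing the side from the old likelihood of the action. On a spherical quadratic reward with a small radius, this reduces the dependence on the initial distance from at least quadratic to logarithmic. The resulting rate is optimal among clipping rules in the trust region, simultaneously in the dimension, the radius, the distance and the accuracy (Theorems 3 and 4).

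## 2 Related Work

Li et al. [4] recently used ranges derived from trust regions to train language models. Mei et al. [5] showed that on-policy methods with finitely many actions can be trapped if they commit too quickly. For Gaussian policies, Hämäläinen et al. [6] observed that PPO shrinks its variance prematurely on a quadratic reward, and Hsu et al. [7] exhibited further failure modes. These works do not give lower bounds for trust region-guided ranges.

The closest mathematical results come from evolutionary computation. Hansen [8] explains that estimating the variance around the updated mean shrinks it, and this mechanism also drives our lower bound. Grahl et al. [9] showed that a Gaussian estimation-of-distribution algorithm travels a bounded distance on monotone functions. Ollivier et al. [10] found a critical step size for this effect on linear functions, in the infinite-population limit. The update in our Lemma 1 is their IGO-ML update with one sample and a signed step. In our setting the clipping rule makes the step depend on the sample, which is what separates PPO from TRGPPO. Our lower bound also covers general concave rewards and adaptive schedules.

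Akimoto et al. [11] proved a hitting time of order $D\log(1/\text{accuracy})$ for the (1+1) evolution strategy on the sphere function. The proof of Theorem 3 borrows their idea of a potential that combines the distance with a penalty for small variance.

## 3 Preliminaries

We consider a bandit with action space $\mathbb R^D$ and reward $f$. Policies belong to $\mathcal G=\{\mathcal N(m,\sigma^2I_D)\}$, the family to which [1, Appendix B.2] reduces its computation of ranges. We combine the single-sample loop of [1, Algorithm 1] with the minimum-KL update of [1, Section 5.3].

> **Algorithm 1: Single-sample policy iteration with clipping**
>
> For $t=0,1,\dots$, with $\pi_t=\mathcal N(m_t,\sigma_t^2I_D)$:
> 1. Draw $z_t\sim\mathcal N(0,I_D)$. Set $a_t=m_t+\sigma_tz_t$ and $A_t=f(a_t)-\mathbb E_{\pi_t}f$.
> 2. Choose a clipping range $0<l_t<1<u_t$.
> 3. Maximize $\min\{rA_t,\ \mathrm{clip}(r,l_t,u_t)A_t\}$ over $q\in\mathcal G$, where $r=q(a_t)/\pi_t(a_t)$.
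> 4. Let $\pi_{t+1}$ be the maximizer with the smallest $\mathrm{KL}(\pi_t\|q)$.

PPO uses the range $(1-\epsilon,1+\epsilon)$. TRGPPO uses $(l^\delta,u^\delta)$, the minimum and maximum of $q(a_t)/\pi_t(a_t)$ over all $q\in\mathcal G$ in a trust region of radius $\delta$. The main text of [1] uses the *forward* region $\mathrm{KL}(\pi_t\|q)\le\delta$. Its Gaussian formulas use the *reverse* region $\mathrm{KL}(q\|\pi_t)\le\delta$. Our results hold for both.

They also hold if TRGPPO widens its range to contain $[1-\epsilon,1+\epsilon]$, provided this interval lies within the range at the mode $a=m_t$. For the reverse region, that condition is ensured by the calibration in [1, Appendix B.4]:

$$\delta(\epsilon)=\max_{\ell\in\{\ell_+,\ell_-\}}\Big\{\ell+\tfrac D2\big(e^{-2\ell/D}-1\big)\Big\},\qquad \ell_\pm=\log(1\pm\epsilon).\tag{1}$$

When discussing one step, we drop $t$ and mark updated quantities with a prime. We write

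$$s=\operatorname{sgn}A,\quad y=\frac{\|z\|^2}{D},\quad g=1+y^2,\quad \psi=\frac{y-1}{\sqrt g},\quad \gamma=\frac{y^3-1}{g^{3/2}},\quad \tau=2\sqrt{\frac\delta D}.$$

The letters $c,C$ denote positive absolute constants that may change between lines. The constants in $O(\cdot)$ are absolute unless a subscript indicates otherwise. A *concave reward* is always real-valued, non-constant and integrable under every Gaussian.

## 4 The Exploration Behavior of Gaussian TRGPPO

We first solve the update in closed form, and then determine its effect on the variance. All proofs are in Appendix A.

**Lemma 1.** For $\alpha\in(-1/y,1)$, let

$$q_\alpha=\mathcal N\big(m+\alpha\sigma z,\ (1-\alpha)(1+\alpha y)\,\sigma^2I_D\big).$$

The ratio $q_\alpha(a)/\pi(a)$ increases strictly from $0$ to $\infty$ with $\alpha$. Algorithm 1 returns the $q_\alpha$ whose ratio is $u$ if $A>0$, and $l$ if $A<0$. The result lies in the forward trust region exactly when this endpoint lies in the forward range $[l^\delta,u^\delta]$.

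A clipping rule therefore amounts to a choice of the signed step $\alpha$. At the typical value $y=1$, the variance is multiplied by $1-\alpha^2$ for either sign of the advantage.

**Lemma 2.** If $\delta\le cD$, the step of TRGPPO satisfies

$$\alpha\sqrt g=s\tau+\beta\gamma\tau^2+O(\tau^3),\qquad \log\frac{\sigma'^2}{\sigma^2}=s\psi\,\tau+\chi\,\tau^2+O(\tau^3),$$

where $\chi=\beta\gamma\psi-\frac12$. Here $\beta=\frac23$ for the forward region and $\beta=\frac13$ for the reverse region.

The reward enters only through the first-order term, and concavity makes the mean of that term nonpositive.

**Lemma 3.** There is an absolute $c_0>0$ such that, with $k=c_0D$, TRGPPO on any concave reward with $\delta\le cD$ satisfies

$$\mathbb E\big[(\sigma'/\sigma)^{2k}\big]\le\exp(-k\tau^2/60).$$

We measure exploration along a fixed unit vector $\mathbf e$ by $X_t=\langle\mathbf e,m_t-m_0\rangle/\sigma_0$.

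**Theorem 1.** Let $D\ge1$. Run Algorithm 1 with TRGPPO ranges of radii $\delta_t\le cD$ and concave rewards $f_t$. Both $\delta_t$ and $f_t$ may depend arbitrarily on the history before $z_t$ is drawn. For every $\lambda\ge1$ and $T\ge1$:

(i) $\ \Pr\big(\max_{t\le T}X_t\ge C\lambda\sqrt{T+D}\,\big)\le2\lambda^{-cD}$.

(ii) If $\delta_t\ge\delta>0$ for all $t$, then $\Pr\big(\sup_tX_t\ge C\lambda\sqrt{D+D/\delta}\,\big)\le2\lambda^{-cD}$.

(iii) If $f_t(a)=\langle\mathbf e,a\rangle$ and $\delta_t=\delta$ for all $t$, then $\mathbb EX_T\ge c\min\{T\sqrt{\delta/D},\ \sqrt{D/\delta}\}$.

Conclusion (i) limits TRGPPO to the speed of an unguided random walk. Conclusion (ii) says that a fixed radius gives it a finite reach, even on a reward with no suboptimal local maximum. By (iii), the order $\sqrt{D/\delta}$ is attained, and so is the order $\sqrt T$ on taking $\delta=cD/T$.

We next compare with PPO on the linear reward. There $X_t$ increases, and its limit $X_\infty$ is the total gain in expected reward in units of $\sigma_0$.

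**Theorem 2.** Run Algorithm 1 on $f(a)=\langle\mathbf e,a\rangle$ with constant hyperparameters.

(i) Fix $\epsilon\in(0,1)$ and give TRGPPO the radius (1). Then

$$\lim_{D\to\infty}\frac{\mathbb EX_\infty^{\rm PPO}}{\mathbb EX_\infty^{\rm TRGPPO}}=\frac{|\ell_-|\,(\ell_+-\ell_-)}{\sqrt2\,\big(\ell_++\ell_-+\frac12\ell_+^2+\frac12\ell_-^2\big)}>\sqrt2 .$$

At the default $\epsilon=0.2$, this limit is approximately $92$.

(ii) Fix a sufficiently large $D$. For either method with a sufficiently small hyperparameter ($\delta$ or $\epsilon$), there are $K,\kappa>0$ such that $\Pr(X_\infty>R)\sim KR^{-\kappa}$ as $R\to\infty$. As the hyperparameter tends to zero, $\kappa$ tends to a limit $\kappa_D$. As $D\to\infty$,

$$\kappa_D^{\rm TRGPPO}=(2+o(1))D,\qquad \kappa_D^{\rm PPO}=4+o(1).$$

This reverses the ordering that [1] gives for discrete actions. The range of PPO is wider below than above on a logarithmic scale. That asymmetry increases the variance slightly, and for small $\epsilon$ in high dimension it nearly cancels the factor $1-\alpha^2$.

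## 5 Method

### 5.1 Tilted Clipping

By Lemma 2, a step increases the variance to first order exactly when $s(y-1)>0$. We give these steps the full radius, and all others a quarter of it:

$$(l,u)=\begin{cases}(l^{\delta/4},\,u^{\delta})&\text{if }y\ge1,\\[2pt](l^{\delta},\,u^{\delta/4})&\text{if }y<1.\end{cases}\tag{2}$$

No widening by $\epsilon$ is used in this section. The condition $y\ge1$ says that $-\log\pi(a)$ is at least the entropy of $\pi$. Thus (2) depends only on the old policy and the action, and it is always contained in the TRGPPO range.

### 5.2 Exploration Behavior

Consider $f(a)=-\|a-a^*\|^2$. The suboptimality of $\pi_t$ is

$$J_t=\|m_t-a^*\|^2+D\sigma_t^2 .$$

Fix a target $0<J_*\le D\sigma_0^2/2$ and let $N=\min\{t:J_t\le J_*\}$. To reach this target, a rule must both move the mean to the optimum and reduce the variance.

**Theorem 3.** For every $D\ge1$, every $\pi_0\in\mathcal G$ and every $\delta\le c$, Algorithm 1 with rule (2) on this reward satisfies

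$$\mathbb EN\le C\,\frac{D}{\sqrt\delta}\,\log\frac{J_0}{J_*}.$$

A single fixed radius suffices for all initial distances.

### 5.3 A Matching Lower Bound

**Theorem 4.** On the same reward, let $\delta\le cD$. Consider Algorithm 1 with any rule satisfying $[l_t,u_t]\subseteq[l^\delta,u^\delta]$ at every step. The rule may depend on the history and on $a^*$. Then

$$\mathbb EN\ge\frac{D}{16\sqrt\delta}\,\log\frac{J_0}{J_*}.$$

For the forward region, Lemma 1 shows that this covers every clipped update that stays in the trust region.

## 6 Didactic Example: A Quadratic Bandit

The preceding results can be compared on one instance.

**Corollary 1.** Let $f(a)=-\|a-a^*\|^2$, $\|m_0-a^*\|=R\sigma_0$ with $R\ge C\sqrt D$, and $J_*=D\sigma_0^2/2$. Algorithm 1 behaves as follows.

| Clipping rule | Time to reach the target |
|---|---|
| TRGPPO, fixed $\delta\le c$ | $\Pr(N<\infty)\le2\big(C\sqrt{D/\delta}\,/R\big)^{cD}$ |
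| TRGPPO, any adaptive schedule $\delta_t\le cD$ | $N\ge cR^2$ with probability at least $1/2$ |
| Best rule within the TRGPPO range, $\delta\le c$ | $\mathbb EN=\Theta\big(D\delta^{-1/2}\log(R/\sqrt D)\big)$, attained by (2) |

On this reward every update satisfies $J'=J-|\alpha A|$ (equation (10) below). TRGPPO takes the largest permitted $|\alpha|$. It therefore achieves the largest true one-step improvement of any rule in the last row, on every sample. Its total time is still exponentially larger than the optimum as a function of $R$.

## 7 Conclusion

For single-sample isotropic Gaussian updates, the widest clipping range in a KL trust region is best for one step on a spherical quadratic, but it uses up the variance needed for later steps. Tuning the radius within $\delta_t\le cD$ cannot remove the resulting quadratic lower bound. Narrowing one side of the range gives the optimal logarithmic rate on that reward.

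These results do not contradict the discrete-action theorems of [1]. They also do not cover its experiments, which use large batches, shared network parameters and inexact optimization. The optimality of rule (2) is proved only for the spherical quadratic.

## References

[1] Y. Wang, H. He, X. Tan, Y. Gan. Trust region-guided proximal policy optimization. NeurIPS, 2019. arXiv:1901.10314.

[2] J. Schulman, S. Levine, P. Abbeel, M. Jordan, P. Moritz. Trust region policy optimization. ICML, 2015.

[3] J. Schulman, F. Wolski, P. Dhariwal, A. Radford, O. Klimov. Proximal policy optimization algorithms. arXiv:1707.06347, 2017.

[4] Y. Li, B. Wang, Y. Gao, Y. Yao, X. Wang, Z. Yin, X. Qiu. BandPO: Bridging trust regions and ratio clipping via probability-aware bounds for LLM reinforcement learning. arXiv:2603.04918, 2026.

[5] J. Mei, B. Dai, C. Xiao, C. Szepesvári, D. Schuurmans. Understanding the effect of stochasticity in policy optimization. NeurIPS, 2021.

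[6] P. Hämäläinen, A. Babadi, X. Ma, J. Lehtinen. PPO-CMA: Proximal policy optimization with covariance matrix adaptation. IEEE MLSP, 2020.

[7] C. C.-Y. Hsu, C. Mendler-Dünner, M. Hardt. Revisiting design choices in proximal policy optimization. arXiv:2009.10897, 2020.

[8] N. Hansen. The CMA evolution strategy: A tutorial. arXiv:1604.00772, 2016.

[9] J. Grahl, S. Minner, F. Rothlauf. Behaviour of UMDAc with truncation selection on monotonous functions. IEEE CEC, 2005.

[10] Y. Ollivier, L. Arnold, A. Auger, N. Hansen. Information-geometric optimization algorithms: A unifying picture via invariance principles. JMLR 18, 2017.

[11] Y. Akimoto, A. Auger, T. Glasmachers. Drift theory in continuous search spaces: Expected hitting time of the (1+1)-ES with 1/5 success rule. GECCO, 2018.

[12] S. Kwapień. A remark on the median and the expectation of convex functions of Gaussian vectors. Probability in Banach Spaces 9, 1994.

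[13] H. Kesten. Random difference equations and renewal theory for products of random matrices. Acta Math. 131, 1973.

[14] C. M. Goldie. Implicit renewal theory and tails of solutions of random equations. Ann. Appl. Probab. 1, 1991.

[15] R. Vershynin. High-Dimensional Probability. Cambridge University Press, 2018.

## A Theorem Proofs

### A.1 Tools

We use three published results.

**Median and mean [12].** If $G$ is convex and integrable and $z$ is Gaussian, then $\Pr(G(z)\le\mathbb EG(z))\ge\frac12$.

**Kesten–Goldie theorem [13; 14, Theorem 4.1].** Let $(B_t,W_t)$ be i.i.d. pairs of positive bounded variables. Suppose that $\log W_0$ is non-arithmetic and $\mathbb EW_0^\kappa=1$ for some $\kappa>0$. Then $\Pr\big(\sum_{t\ge0}B_t\prod_{j<t}W_j>R\big)\sim KR^{-\kappa}$ for some $K>0$.

**Concentration [15, Chapters 2 and 5].** A centered $L$-Lipschitz function of a standard Gaussian vector has sub-Gaussian norm $O(L)$. Any $Z$ with sub-Gaussian norm $L$ satisfies $\mathbb E\exp(k(Z-\mathbb EZ))\le\exp(Ck^2L^2)$ for all real $k$.

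We also use two elementary facts. Integration by parts against the Gamma density of $y$ gives

$$\mathbb E[(y-1)G(y)]=\tfrac2D\,\mathbb E[yG'(y)]\tag{3}$$

for smooth $G$ with $G$ and $yG'$ bounded. Next, the Cauchy–Schwarz inequality gives $(\mathbb EY^2)^2\le\mathbb E[|Y|/\sqrt g]\ \mathbb E[|Y|^3\sqrt g]$ for any variable $Y$. Since $\mathbb Eg\le4$,

$$\mathbb EY^2\ge1\ \text{ and }\ \mathbb EY^6\le C\quad\Longrightarrow\quad\mathbb E[|Y|/\sqrt g]\ge c.\tag{4}$$

### A.2 Results in Section 4

**Proof of Lemma 1.** Direct substitution gives

$$F(\alpha):=\frac2D\log\frac{q_\alpha(a)}{\pi(a)}=y-\frac{(1-\alpha)y}{1+\alpha y}-\log(1-\alpha)-\log(1+\alpha y),$$

$$F'(\alpha)=\frac1{1-\alpha}+\frac{y^2(1-\alpha)}{(1+\alpha y)^2}>0 .$$

Moreover $F(0)=0$, and $F$ tends to $-\infty$ and $+\infty$ at the two ends of the interval.

Let $G(x)$ be any linear combination of $1$, the coordinates of $x$, and $\|x\|^2$. Comparing moments gives

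$$\mathbb E_{q_\alpha}G=(1-\alpha)\,\mathbb E_\pi G+\alpha\,G(a).\tag{5}$$

Apply this to $G=\log(q_\alpha/q)$ with $q\in\mathcal G$:

$$(1-\alpha)\big[\mathrm{KL}(\pi\|q)-\mathrm{KL}(\pi\|q_\alpha)\big]=\mathrm{KL}(q_\alpha\|q)+\alpha\log\frac{q(a)}{q_\alpha(a)}.\tag{6}$$

The maximizers of the clipped objective are $\{r\ge u\}$ if $A>0$ and $\{r\le l\}$ if $A<0$. Choose $\alpha$ so that $q_\alpha$ attains the relevant endpoint. The right side of (6) is then positive for every other maximizer, so the update is $q_\alpha$.

Finally,

$$\mathrm{KL}(\pi\|q_\alpha)=\tfrac D2\big[\phi(-\alpha)+\phi(\alpha y)\big],\qquad\phi(x)=\log(1+x)-\frac x{1+x}.$$

Since $\phi'(x)=x/(1+x)^2$, this divergence increases from $0$ to $\infty$ as $\alpha$ moves away from $0$ in either direction. By (6), the two solutions of $\mathrm{KL}(\pi\|q_\alpha)=\delta$ attain the extreme ratios in the forward region. This proves the last claim. ∎

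**Proof of Lemma 2.** Put $\rho=\alpha\sqrt g$, $x_1=-\alpha$ and $x_2=\alpha y$. Then

$$x_1+x_2=\psi\rho,\qquad x_1^2+x_2^2=\rho^2,\qquad x_1^3+x_2^3=\gamma\rho^3 .$$

Let $\omega=(1-y^2-2y^3)/(2g^{3/2})$, a bounded function. Expanding in $x_1,x_2$ gives $F'(\alpha)/g=1+2\omega\rho+O(\rho^2)$. Hence, for $|\rho|\le c$,

$$\frac F{\sqrt g}=\rho+\omega\rho^2+O(|\rho|^3),\qquad\log\frac{\sigma'^2}{\sigma^2}=\psi\rho-\frac{\rho^2}2+O(|\rho|^3).\tag{7}$$

So the second claim of the lemma follows from the first. Also, $F/\sqrt g$ has derivative $1+O(\rho)$ with respect to $\rho$. A change of $O(\tau^3)$ in it therefore changes $\rho$ by $O(\tau^3)$.

*Forward region.* Here $\tau^2=2\phi(x_1)+2\phi(x_2)$. Both terms are nonnegative, so $\rho=O(\tau)$. Since $\phi(x)=\frac12x^2-\frac23x^3+O(x^4)$, we have $\tau^2=\rho^2-\frac43\gamma\rho^3+O(\rho^4)$. The root with sign $s$ is $\rho=s\tau+\frac23\gamma\tau^2+O(\tau^3)$.

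*Reverse region.* For a fixed variance and a fixed length of the mean shift, the ratio is extreme when the shift is parallel to $z$. So take $q=\mathcal N(m+\mu\sigma z/\sqrt y,\ v\sigma^2I_D)$, and use the coordinates $\zeta=(\sqrt2\mu,\ v+\mu^2-1)$. The constraint is $2(v+\mu^2-1-\log v)\le\tau^2$. Its left side does not involve $y$ or $D$, and equals

$$\|\zeta\|^2-2\Gamma(\zeta)+O(\|\zeta\|^4),\qquad\Gamma(\zeta)=\tfrac12\zeta_1^2\zeta_2+\tfrac13\zeta_2^3 .$$

For small $\tau$, the feasible set is a compact neighborhood of $0$. Its boundary point in the unit direction $\nu$ is $\big(\tau+\Gamma(\nu)\tau^2+O(\tau^3)\big)\nu$.

The normalized log-ratio is

$$H(\zeta):=\frac{2}{D\sqrt g}\log\frac{q(a)}{\pi(a)}=\frac{(-\log v-\mu^2/v)+\sqrt y\,(2\mu/v)+y\,(1-1/v)}{\sqrt g}.$$

This combines three fixed smooth functions with bounded coefficients, so its first three derivatives near $0$ are bounded uniformly in $y$. Its gradient at $0$ is the unit vector $n=(\sqrt{2y},\,y-1)/\sqrt g$. Thus its extremes lie on the boundary, where

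$$sH=\tau-\tfrac\tau2\|\nu-sn\|^2+\tau^2L(\nu)+O(\tau^3)$$

for a $C$-Lipschitz function $L$. Since $\max_{d\ge0}(-\tau d^2/2+C\tau^2d)=O(\tau^3)$, the maximum of $sH$ is within $O(\tau^3)$ of its value at $\nu=sn$.

The point $\zeta=\rho n$ is exactly $q_\alpha$, and $\Gamma(n)=\gamma/3$. The boundary point at $\nu=sn$ therefore has $\rho=s\tau+\frac13\gamma\tau^2+O(\tau^3)$. By the remark after (7), so does the update.

*Widening by $\epsilon$.* By (7), the TRGPPO endpoint on side $s$ has $|F|/\sqrt g=\tau+s\,p(y)\tau^2+O(\tau^3)$, where $p=\beta\gamma+\omega$. The function $p$ is bounded, and $p(y)-p(0)=O(y^2)$. Hence $|p(y)-p(0)|\le C(1-g^{-1/2})$.

By the condition at the mode, the endpoint $1+s\epsilon$ has $|F|/\sqrt g\le g^{-1/2}(\tau+s\,p(0)\tau^2)+O(\tau^3)$. The first value minus the second is at least

$$(1-g^{-1/2})(\tau-C\tau^2)-C\tau^3\ge-C\tau^3 .$$

So widening changes $\rho$ by $O(\tau^3)$. ∎

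From now on, $\tau$ is small enough that $\tau\le\frac18$ and $\frac12\tau\le|\rho|\le2\tau$ for TRGPPO.

**Proof of Lemma 3.** *First-order term.* The set $\{z:A\ge0\}$ is convex, and it contains $0$ by Jensen's inequality. Since $f$ is non-constant, $\{A=0\}$ lies in its boundary and has probability zero.

The length and direction of $z$ are independent, so $\bar s(y)=\mathbb E[s\mid y]$ is nonincreasing. By [12], $\mathbb E\bar s\ge0$. The function $\psi$ is increasing, because $\psi'=(1+y)g^{-3/2}$. By (3), $\mathbb E\psi=-\frac2D\mathbb E[y^2g^{-3/2}]\in[-\frac2D,0]$. Chebyshev's association inequality now gives

$$\mathbb E[s\psi]=\mathbb E[\bar s\psi]\le\mathbb E\bar s\ \mathbb E\psi\le0 .$$

*Second-order term.* We show that $\mathbb E[\gamma\psi]\le0.7$, which implies $\mathbb E\chi\le-\frac1{30}$. For $D\ge3$, (3) gives

$$\mathbb E[\gamma\psi]=\frac2D\,\mathbb E\,\frac{4y^2+3y^3-y^5}{g^3}\le\frac23\Big(\frac{16}{27}+\frac38\Big)<0.7 .$$

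For $D\in\{1,2\}$, write $\gamma\psi=1-(w+2w^2)$ with $w=y/g\ge0$. We have $w+2w^2\ge0.72$ for $y\in[\frac12,2]$, and $w+2w^2\ge0.34$ for $y\in[\frac14,4]$. To three decimals, these intervals have probabilities $0.322$ and $0.572$ when $D=1$, and $0.471$ and $0.760$ when $D=2$. Hence $\mathbb E[w+2w^2]\ge0.38\cdot0.32+0.34\cdot0.57>0.3$.

*Fluctuations.* Both $\psi$ and $\chi$ have bounded derivatives with respect to $\sqrt y$, so they are $O(D^{-1/2})$-Lipschitz in $z$. As $|\mathbb E\psi|\le2/D$, the variable $\psi$ has sub-Gaussian norm $O(D^{-1/2})$. So does $s\psi$, which has the same absolute value. Thus $\tau s\psi+\tau^2(\chi-\mathbb E\chi)$ has sub-Gaussian norm $O(\tau/\sqrt D)$. By Lemma 2,

$$\mathbb E(\sigma'/\sigma)^{2k}\le\exp\Big(k\tau^2\Big(-\frac1{30}+C\tau+\frac{Ck}D\Big)\Big).$$

Taking $\tau$ and $k/D$ below small absolute constants finishes the proof. ∎

**Proof of Theorem 1.** Let $S_t=\sum_{j<t}\tau_j^2$ and $b_t=\tau_t\sigma_t/\sigma_0$. By Lemma 3, $(\sigma_t/\sigma_0)^{2k}\exp(kS_t/60)$ is a nonnegative supermartingale. By Ville's maximal inequality, with probability at least $1-\lambda^{-k}$,

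$$\sigma_t^2\le\lambda\sigma_0^2\exp(-S_t/60)\quad\text{for all }t.\tag{8}$$

On this event, comparison with an integral gives $\sum_tb_t^2\le\lambda\sum_t\tau_t^2\exp(-S_t/60)\le C\lambda$.

Let $Z_t=|\langle\mathbf e,z_t\rangle|$. Then $X_{t+1}-X_t\le2b_tZ_t$. By concentration, $\mathbb E\exp(xZ_t)\le\exp(x+Cx^2)$ for $x\ge0$. Since $b_t$ is determined before $z_t$ is drawn,

$$\exp\sum_{j<t}\Big(\sqrt D\,b_j(Z_j-1)-CD\,b_j^2\Big)$$

is a supermartingale. With probability at least $1-\lambda^{-D}$, it never exceeds $\lambda^D$. On both events, for all $t$,

$$\frac{X_t}2\le\sum_{j<t}b_j+C\sqrt D\sum_{j<t}b_j^2+\sqrt D\log\lambda\le\sum_{j<t}b_j+C\lambda\sqrt D .$$

For (i), the Cauchy–Schwarz inequality gives $\sum_{j<T}b_j\le\sqrt{C\lambda T}$.

For (ii), we have $\tau_j\ge\tau=2\sqrt{\delta/D}$. So (8) gives

$$\sum_jb_j\le\frac{\sqrt\lambda}\tau\sum_j\tau_j^2\exp(-S_j/120)\le\frac{C\sqrt\lambda}\tau .$$

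For (iii), $s=\operatorname{sgn}\langle\mathbf e,z\rangle$ is a fair sign independent of $y$. The pairs $(B_t,W_t)=(|\alpha_t|Z_t,\ \sigma_{t+1}/\sigma_t)$ are i.i.d., and

$$X_T=\sum_{t<T}B_t\prod_{j<t}W_j,\qquad\mathbb EX_T=\mathbb EB\sum_{t<T}(\mathbb EW)^t.\tag{9}$$

By (4), $\mathbb EB\ge c\tau$. By Jensen's inequality and Lemma 2, $\mathbb EW\ge\exp(-C\tau^2)$. Hence $\mathbb EX_T\ge c\min\{\tau T,1/\tau\}$. ∎

**Proof of Theorem 2.** Representation (9) holds for both methods. In particular, $\mathbb EX_\infty=\mathbb EB/(1-\mathbb EW)$ whenever $\mathbb EW<1$. For PPO, put $\ell=\log(1+s\epsilon)$, which is independent of $y$. Solving $F=2\ell/D$ in (7) gives

$$\rho^{\rm PPO}=\frac{2\ell}{D\sqrt g}-\frac{4\omega\ell^2}{D^2g}+O\big(|\ell/D|^3\big).$$

For either method, (7) gives $W=1+\frac12\psi\rho+(\frac18\psi^2-\frac14)\rho^2+O(|\rho|^3)$. All limits in $D$ below use that $y\to1$ in probability.

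*Part (i).* By (3), $\mathbb E[(y-1)/g]=-\frac4D\mathbb E[y^2/g^2]=-(1+o(1))/D$. For PPO, therefore,

$$1-\mathbb EW=\frac{\mathbb E[\ell+\ell^2/2]+o(1)}{D^2},\qquad\mathbb EB=\frac{\mathbb E|\ell|\ \mathbb EZ_0+o(1)}D .$$

The power series of $\log(1+x)$ and of its square give

$$\mathbb E[\ell+\ell^2/2]=\sum_{j\ge4,\ j\text{ even}}\Big(\frac12+\dots+\frac1{j-1}\Big)\frac{\epsilon^j}j>0 .$$

For TRGPPO, (1) gives $\delta\sim\ell_-^2/D$, so $\tau\sim2|\ell_-|/D$. Lemma 2 gives $1-\mathbb EW\sim\tau^2/4$ and $\mathbb EB\sim\tau\,\mathbb EZ_0/\sqrt2$. Consequently,

$$\mathbb EX_\infty^{\rm PPO}\sim\frac{D\,\mathbb E|\ell|\ \mathbb EZ_0}{\mathbb E[\ell+\ell^2/2]},\qquad\mathbb EX_\infty^{\rm TRGPPO}\sim\frac{\sqrt2\,D\,\mathbb EZ_0}{|\ell_-|}.$$

Their ratio is the stated limit. It exceeds $\sqrt2$ because $\mathbb E\ell<0$ and $\mathbb E\ell^2\le|\ell_-|\,\mathbb E|\ell|$.

*Part (ii).* Both methods satisfy $\log W^2=hsP(y)+h^2Q(y)+O_D(h^3)$ with bounded $P$ and $Q$. For TRGPPO, $(h,P,Q)=(\tau,\psi,\chi)$. For PPO, substituting $\ell=s\epsilon-\epsilon^2/2+O(\epsilon^3)$ gives

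$$h=\frac\epsilon D,\qquad P=\frac{2(y-1)}g,\qquad Q=-\frac{D(y-1)}g+\frac{2(y-1)(2y^3+y^2-1)}{g^3}-\frac2g .$$

Since $s$ is fair and independent of $y$, for every fixed $x>0$,

$$\mathbb EW^x=1+\frac{h^2\,\mathbb EP^2}8\,x(x-\kappa_D)+O_{D,x}(h^3),\qquad\kappa_D:=-\frac{4\,\mathbb EQ}{\mathbb EP^2}.$$

For TRGPPO, $\mathbb EQ\to-\frac12$, and (3) gives $D\,\mathbb EP^2\to1$. Thus $\kappa_D/D\to2$.

For PPO, applying (3) to the first term of $Q$ yields

$$\mathbb EQ=2\,\mathbb E[(y-1)G(y)],\qquad G(y)=\frac{3y^3+2y^2+y}{g^3},\qquad G'(1)=-\frac12 .$$

Applying (3) again gives $D\,\mathbb EQ\to-2$ and $D\,\mathbb EP^2\to2$. Thus $\kappa_D\to4$.

Fix $D$ large enough that $\kappa_D>0$ for both methods. The function $x\mapsto\mathbb EW^x$ is convex and equals $1$ at $0$. By the expansion, for small $h$ it equals $1$ at a unique $\kappa>0$, and $\kappa\to\kappa_D$ as $h\to0$.

The variables $W$ and $B$ are positive almost surely. They are bounded, since $|\rho|\le c$ and $B\le|\rho|\sqrt{Dy/g}$. For fixed $s$ and small $h$, $\log W$ is a continuous non-constant function of $y$. Its support therefore contains an interval, so it is non-arithmetic. The Kesten–Goldie theorem applied to (9) completes the proof. ∎

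### A.3 Results in Sections 5 and 6

Apply (5) to $G(x)=\|x-a^*\|^2$. Since $A=J-\|a-a^*\|^2$ has the same sign as $\alpha$,

$$J'=J-|\alpha A|.\tag{10}$$

Let $\xi=\sigma\sqrt{D/J}\in(0,1]$ and $U=\sqrt D(y-1)$. Let $V$ be the component of $z$ along $a^*-m$, using any direction if $m=a^*$. Expanding $\|a-a^*\|^2$ gives

$$\frac AJ=\frac{\xi Y}{\sqrt D},\qquad Y=2\sqrt{1-\xi^2}\,V-\xi U,\qquad\mathbb EY^2=4-2\xi^2,\qquad\mathbb EY^6\le C.\tag{11}$$

Also $\|a-a^*\|^2\le2\|m-a^*\|^2+2D\sigma^2y\le2J\sqrt g$, so $|A|\le2J\sqrt g$. Any rule within the TRGPPO range has $|\rho|\le2\tau$, and hence

$$|\alpha A|/J\le4\tau\le\tfrac12.\tag{12}$$

Write $\theta=\tau/\sqrt D=2\sqrt\delta/D$. One-step expectations below are conditional on the past.

**Proof of Theorem 3.** By (4) and (11), there is an absolute $c_1>0$ with $\mathbb E[|Y|/\sqrt g]\ge c_1$ for all $\xi\in[0,1]$. The case $\xi=1$ gives $\mathbb E|\psi|\ge c_1/\sqrt D$.

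*Drift of the suboptimality.* Rule (2) has $|\rho|\ge\tau/4$. So (10) and (11) give

$$\mathbb E\log(J'/J)\le-\mathbb E|\alpha A|/J\le-\tfrac14c_1\theta\xi.\tag{13}$$

*Drift of the variance.* By Lemma 2, $\rho=s\tau+O(\tau^2)$ when $s\psi>0$, and $\rho=s\tau/2+O(\tau^2)$ when $s\psi<0$. By (7),

$$\log(\sigma'^2/\sigma^2)=\tfrac\tau4\big(|\psi|+3s\psi\big)+O(\tau^2).$$

We have $\mathbb E[\psi\operatorname{sgn}V]=0$ and $\mathbb E\psi^2\le2/D$. Therefore

$$|\mathbb E[s\psi]|\le2\sqrt{2/D}\ \Pr(s\ne\operatorname{sgn}V)^{1/2}.$$

If $\xi\le\frac12$, the event $s\ne\operatorname{sgn}V$ forces $|V|\le\xi|U|$. Its probability is at most

$$\Pr(|V|\le\sqrt\xi)+\Pr(|U|\ge\xi^{-1/2})\le\sqrt\xi+2\xi .$$

So there is an absolute $\xi_0>0$ such that $3|\mathbb E[s\psi]|\le c_1/(2\sqrt D)$ for $\xi\le\xi_0$. For $\xi>\xi_0$, we use $|\mathbb E[s\psi]|\le\sqrt{2/D}\;\xi/\xi_0$. Finally, $\tau^2=2\sqrt\delta\,\theta$. Hence, for $\delta$ below an absolute constant, there is an absolute $C_1$ with

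$$\mathbb E\log(\sigma'^2/\sigma^2)\ge\theta\big(\tfrac1{16}c_1-C_1\xi\big).\tag{14}$$

*Potential.* Let $\eta=\min\{1,c_1/(4C_1)\}$ and $\Phi_t=\log J_t-\eta\log(D\sigma_t^2)$. By (13) and (14), $\Phi_t$ decreases by at least $\eta c_1\theta/16$ in conditional expectation at every step.

For $t\le N$, (12) gives $J_t\ge J_*/2$. Since $D\sigma_t^2\le J_t$, it follows that $\Phi_t\ge(1-\eta)\log(J_*/2)$. Since $D\sigma_0^2\ge J_*$, we have $\Phi_0\le\log J_0-\eta\log J_*$. Optional stopping yields

$$\frac{\eta c_1\theta}{16}\,\mathbb E\min\{N,t\}\le\log\frac{2J_0}{J_*}\le2\log\frac{J_0}{J_*}.$$

Letting $t\to\infty$ proves the theorem. ∎

**Proof of Theorem 4.** For $0\le x\le\frac12$ we have $-\log(1-x)\le2x$. By (10)–(12) and $|\alpha|\le2\tau$,

$$\mathbb E\log(J/J')\le\frac{4\tau\,\xi\,\mathbb E|Y|}{\sqrt D}\le8\theta=\frac{16\sqrt\delta}D .$$

Optional stopping gives $\mathbb E\log(J_0/J_{\min\{N,t\}})\le16\sqrt\delta\,\mathbb EN/D$. We may assume that $\mathbb EN<\infty$. Since $J_t$ is nonincreasing, the left side increases to $\mathbb E\log(J_0/J_N)\ge\log(J_0/J_*)$. ∎

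**Proof of Corollary 1.** Let $\mathbf e$ point from $m_0$ to $a^*$. If $J_t\le J_*$, then $\|m_t-a^*\|\le\sqrt D\sigma_0$, so $X_t\ge R-\sqrt D\ge R/2$.

The first row follows from Theorem 1(ii) with $\lambda$ proportional to $R\sqrt{\delta/D}$; the bound is trivial if this $\lambda$ is below $1$. The second row follows from Theorem 1(i), with $\lambda$ a large absolute constant and $T$ a small multiple of $R^2$. The third row follows from Theorems 3 and 4, because $J_0/J_*=2+2R^2/D$. ∎
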